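\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs,enumitem}

\newtheorem{fact}{Fact}
\newcommand{\shap}{\mathit{Shap}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PM}{\mathrm{pm}}

\begin{document}

\title{A One-Query Hardness Proof for Shapley-Based Influence Attribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When several seed users start a cascade in a social network, the Shapley value divides the expected spread among them. Shen, Gilad, and Roy (KDD 2026) showed that, in the independent cascade model, computing this value is $\#P$-hard as soon as influence may travel two steps. Their reduction queries a two-parameter family of networks and inverts a matrix of factorials and a Vandermonde matrix. We give a short proof that queries one network and uses no linear algebra. From any graph we build a network in which a single digit of a scaled Shapley value is a known multiple of the number of perfect matchings of the graph. The proof covers every step bound $\K\ge 2$ as well as unbounded diffusion, and it needs only the activation probabilities $1/2$ and $1$. We also include a brief proof that the one-step case takes polynomial time.
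\end{abstract}

\keywords{Influence attribution; Shapley values; Independent cascade model; \#P-hardness; Perfect matchings}

\maketitle

\section{Introduction}\label{sec:intro}

An advertiser who hires several influencers usually has to agree on their fees before the campaign starts. Their audiences overlap, so what one of them adds depends on who else was hired. Shen, Gilad, and Roy~\cite{shen} call this problem \emph{ex-ante influence attribution}. They model the influencers as seed nodes of an independent cascade~\cite{kempe} and assign each seed its Shapley value~\cite{shapley}, the payoff being the expected number of users reached.

\smallskip
\noindent\textbf{Termination models.}
The complexity of the problem depends on how long the cascade runs: one step (\emph{Single-step}), at most $\K$ steps (\emph{$\K$-steps}), or until it dies out (\emph{Complete}). The first case takes polynomial time. The main complexity theorem of~\cite{shen} states that all the other cases are $\#P$-hard. The critical case is $\K=2$, where the payoff of each coalition is still easy to compute.

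The proof in~\cite{shen} starts from a monotone 2-CNF formula with $n$ variables and $m$ clauses. It recovers a table of $nm$ numbers, which count the assignments by how many variables they set to true and how many clauses they satisfy. To do so, it varies the number of auxiliary seeds and an activation probability, makes $nm$ oracle calls, and proves that the two resulting coefficient matrices are invertible. This raises a natural question: \textbf{can a hard count be read directly from one Shapley value?}

It can, if we count perfect matchings. A set of edges is a perfect matching exactly when it has the right size and covers the right number of vertices, so only one entry of the corresponding table is needed. We let a coalition activate a number of nodes that encodes both its size and its coverage. Each ordering of the seeds then adds $1$ to a single digit of the scaled Shapley value. In a base larger than the number of orderings there are no carries, and the entry we need is visible as a digit.

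\smallskip
\noindent\textbf{Our contributions.}
Table~\ref{tab:compare} compares the two reductions.
\begin{itemize}[leftmargin=*]
\item We reprove the hardness theorem of~\cite[Theorem~5.1]{shen} from the definition of the Shapley value. The only outside result used is the hardness of counting perfect matchings. The statement obtained is slightly stronger: the reduction makes one oracle call, and all probabilities are $1/2$ or $1$ \textbf{(Section~\ref{sec:hard})}.
\item To cover both sides of the boundary, we derive the Single-step result~\cite[Theorem~4.1]{shen} from a known integral formula, with $O(|V||T|^2)$ operations in place of $O(|V||T|^3)$ for node set $V$ and seed set $T$. The hardness proof does not depend on this part \textbf{(Section~\ref{sec:single})}.
\end{itemize}

\begin{table}[t]
\caption{The two hardness proofs for $\K\ge2$.}
\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
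\toprule
 & \textbf{Shen et al.~\cite{shen}} & \textbf{Section~\ref{sec:hard}}\\
\midrule
Objects counted & 2-CNF assignments & perfect matchings\\
Networks queried & $nm$ & one\\
Probabilities & $\frac12,\frac23,\dots,\frac{m}{m+1},1$ & $\frac12,1$\\
Determinants & factorial, Vandermonde & none\\
Decoding & solve for $nm$ unknowns & read one digit\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{Influence attribution and influence spread.}
The closest work is~\cite{shen}, to which the problem and the complexity boundary are due. We also keep the basic device of its reduction. A distinguished seed activates a sink with certainty, so that its marginal contribution is the probability that the other seeds, acting through a middle layer, miss the sink. We change the counting problem, its encoding in the middle layer, and the decoding.

Po\v{z}ar~\cite[Theorem~2.1]{pozar} gives a short proof that the three-step spread of a single seed is $\#P$-hard to compute. A lone seed receives the whole payoff, so his construction also shows that Shapley values are hard for $\K\ge3$. That route does not reach $\K=2$, where the spread is computable in polynomial time~\cite{shen,pozar}.

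\smallskip
\noindent\textbf{Hardness of Shapley values.}
A common method pads a game with a varying number of players and inverts the matrix with entries $(i+j)!$, using the determinant evaluation in~\cite{bacher}. It appears in~\cite{aziz,livshits} as well as in~\cite{shen}. For database queries, Kara, Olteanu, and Suciu~\cite{kara} replace this method by a general equivalence with model counting, which again uses multiple oracle calls.

Our proof combines two older ideas. Deng and Papadimitriou~\cite{deng} proved hardness for weighted voting games by reducing from a problem whose solutions all have the same size, and hence the same Shapley weight; see also~\cite{faliszewski}. Reading the coefficients of a polynomial from the digits of one of its values is Kronecker substitution, which has been used in counting reductions since Valiant~\cite{valiant-enum}.

\smallskip
\noindent\textbf{Product games.}
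The integral in Section~\ref{sec:single} is an instance of Owen's formula~\cite{owen}. Its form for games with product payoffs appears in~\cite{quadrashap}, and quadratic-time computation for such games is studied in~\cite{wei}. We claim no new technique in that section.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{shen}. Networks have \emph{nodes} and \emph{arcs}. The words \emph{vertex} and \emph{edge} are reserved for the undirected graph from which we reduce.

\subsection{Networks and Independent Cascades}

An instance consists of a directed graph $G=(V,E)$, a set $T\subseteq V$ of \emph{seeds}, and a rational probability $p_{u,v}$ for each arc $(u,v)$. Some nodes are active at step $0$, and active nodes remain active. A node $u$ that first becomes active at step $\tau$ makes one attempt, at step $\tau+1$, on each inactive out-neighbor $v$. The attempt activates $v$ with probability $p_{u,v}$, independently of all other attempts.

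Under \emph{$\K$-steps} termination the process is stopped after step $\K$, and \emph{Single-step} termination is the case $\K=1$. Under \emph{Complete} termination it runs until a step activates no node.

\subsection{Shapley Values of Seeds}

\begin{definition}[Value function]
For $S\subseteq T$, delete the seeds in $T\setminus S$ and start the cascade from $S$. The value $U(S)$ is the expected number of nodes of $V\setminus T$ that are active at termination.
\end{definition}

\begin{definition}[Shapley value]
For an ordering $\pi$ of $T$, let $S_{\pi,t}$ be the set of seeds that come before $t$. Summing over all orderings, define
\begin{equation}\label{eq:def}
\shap(t)=\frac1{|T|!}\sum_{\pi}\bigl[U(S_{\pi,t}\cup\{t\})-U(S_{\pi,t})\bigr].
\end{equation}
\end{definition}

\noindent\textbf{Complexity background.}
The task is to output $\shap(t)$ exactly, as a fraction in lowest terms. As in~\cite{shen}, $\#P$-hardness refers to polynomial-time Turing reductions. A \emph{perfect matching} of a graph $H$ is a set of edges that covers every vertex exactly once, and $\PM(H)$ denotes the number of perfect matchings.

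\begin{fact}[Valiant~\cite{valiant-perm}]\label{fact:pm}
Computing $\PM(H)$ for a given simple graph $H$ is $\#P$-hard, even if $H$ is bipartite.
\end{fact}

\section{Single-step Termination: One Integral}\label{sec:single}

With only one step, each marginal contribution is a sum of products, and these can be averaged one factor at a time.

\begin{theorem}\label{thm:single}
Under Single-step termination, the Shapley values of all seeds can be computed with $O(|V||T|^2)$ arithmetic operations on rationals of polynomial length.
\end{theorem}

\begin{proof}
For a non-seed $u$, let $T(u)$ be the set of seeds with an arc to $u$. Adding $t$ to a coalition $S$ changes the state of $u$ exactly when the attempt of $t$ succeeds and all attempts from $S$ fail. Hence
\[
U(S\cup\{t\})-U(S)=\sum_{u:\,t\in T(u)}p_{t,u}\prod_{w\in S\cap T(u)}(1-p_{w,u}).
\]
Generate a uniform ordering by giving the seeds independent uniform arrival times in $[0,1]$. If $t$ arrives at time $x$, each other seed precedes it independently with probability $x$. Therefore
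\[
\shap(t)=\sum_{u:\,t\in T(u)}p_{t,u}\int_0^1\prod_{w\in T(u)\setminus\{t\}}(1-p_{w,u}x)\,dx .
\]
For each $u$, put $r=|T(u)|$ and expand $\prod_{w\in T(u)}(1-p_{w,u}x)=\sum_i a_ix^i$ with $O(r^2)$ operations. The integrand for $t\in T(u)$ is this polynomial divided by $1-p_{t,u}x$. Its coefficients are $b_0=1$ and $b_i=a_i+p_{t,u}b_{i-1}$ for $0<i<r$, and its integral is $\sum_{i<r}b_i/(i+1)$. Each $u$ thus costs $O(r^2)\le O(|T|^2)$ operations in total. Every coefficient has absolute value at most $2^r$, and its denominator divides the product of the input denominators, so all numbers have polynomial length.
\end{proof}

\section{$\#P$-Hardness for 2-step Termination: One Query}\label{sec:hard}

We now prove the main theorem.

\begin{theorem}\label{thm:hard}
For every $\K\ge2$, it is $\#P$-hard to compute the Shapley value of a given seed under $\K$-steps termination, and likewise under Complete termination. This holds even for acyclic networks in which every path has at most two arcs and every probability is $1/2$ or $1$. One Shapley value in such a network suffices to count the perfect matchings of a given graph.
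\end{theorem}

\begin{proof}
Let $H$ be a simple graph with $n\ge1$ vertices and a set $F$ of $m$ edges. We may assume that $n=2k$ and $m\ge k$, since otherwise $\PM(H)=0$. For $S\subseteq F$, let $c(S)$ be the number of vertices covered by $S$, and put
\[
f(S)=(n+1)|S|+c(S),\qquad d=(n+1)k+n .
\]
Since $0\le c(S)\le n$, the numbers $|S|$ and $c(S)$ are the quotient and remainder of $f(S)$ on division by $n+1$. So $f(S)=d$ says that $S$ has $k$ edges and covers all $2k$ vertices. That is,
\begin{equation}\label{eq:pm}
f(S)=d\iff S\text{ is a perfect matching.}
\end{equation}
Let $B=2^L$ be the least power of two greater than $(m+1)!$.

\smallskip
\noindent\textbf{(1) Network construction and marginal contributions.}
The seed set is $T=F\cup\{t\}$: one seed for each edge of $H$, and a new seed $t$. The non-seeds are a \emph{sink} $s$ and a set of \emph{relays}. Each vertex of $H$ owns $L$ relays, each edge of $H$ owns $(n+1)L$ relays, and no relay has two owners. There are three kinds of arcs:
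\begin{itemize}[leftmargin=*]
\item from each seed $e\in F$ to every relay owned by $e$ or by an endpoint of $e$, with probability $1$;
\item from every relay to $s$, with probability $1/2$;
\item from $t$ to $s$, with probability $1$.
\end{itemize}
As $L=O(m\log(m+1))$, the network can be built in polynomial time. It is acyclic and its paths have at most two arcs. Every cascade therefore ends by step $2$, and all termination rules in the theorem give the same function $U$.

A coalition $S\subseteq F$ activates exactly $(n+1)L|S|+Lc(S)=Lf(S)$ relays at step $1$. At step $2$, all their attempts on $s$ fail with probability $2^{-Lf(S)}=B^{-f(S)}$. Adding $t$ to $S$ leaves the set of active relays unchanged and activates $s$ with certainty. Hence
\begin{equation}\label{eq:marginal}
U(S\cup\{t\})-U(S)=B^{-f(S)} .
\end{equation}

\smallskip
\noindent\textbf{(2) Computing the number of perfect matchings.}
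Let $N_j$ be the number of orderings $\pi$ of $T$ with $f(S_{\pi,t})=j$. By~\eqref{eq:def} and~\eqref{eq:marginal},
\begin{equation}\label{eq:digits}
(m+1)!\,\shap(t)=\sum_{j\ge0}N_jB^{-j}.
\end{equation}
The sum is finite and $0\le N_j\le(m+1)!<B$. Thus~\eqref{eq:digits} is a terminating base-$B$ expansion, and the $N_j$ are its digits.

By~\eqref{eq:pm}, the digit $N_d$ counts the orderings in which the seeds before $t$ form a perfect matching. Such an ordering lists the $k$ edges of a perfect matching, then $t$, then the other $m-k$ edges. So $N_d=k!\,(m-k)!\,\PM(H)$, and extracting this digit gives
\begin{equation}\label{eq:answer}
\PM(H)=\frac{\bigl\lfloor B^{d}\,(m+1)!\,\shap(t)\bigr\rfloor\bmod B}{k!\,(m-k)!}.
\end{equation}
By~\eqref{eq:digits}, $\shap(t)$ lies in $[0,1]$ and its denominator divides $(m+1)!\,B^{(n+1)m+n}$. All numbers in~\eqref{eq:answer} therefore have polynomial length, and $\PM(H)$ is obtained from $\shap(t)$ in polynomial time. The theorem follows from Fact~\ref{fact:pm}.
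\end{proof}

\begin{example}
Let $H$ be the $4$-cycle, so that $n=m=4$, $k=2$, $d=14$, and $B=128$. The $120$ orderings of the five seeds are distributed as follows.
\begin{center}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Seeds before $t$ & Such sets & Position $j$ & Digit $N_j$\\
\midrule
none & 1 & 0 & 24\\
one edge & 4 & 7 & 24\\
two adjacent edges & 4 & 13 & 16\\
\textbf{two disjoint edges} & \textbf{2} & \textbf{14} & \textbf{8}\\
three edges & 4 & 19 & 24\\
four edges & 1 & 24 & 24\\
\bottomrule
\end{tabular}
\end{center}
In base $128$, the fourteenth digit of $120\,\shap(t)$ after the point is $8$, and $8/(2!\,2!)=2=\PM(H)$.
\end{example}

\noindent\textbf{Size of the network.}
Our network has $O(nmL)$ nodes, whereas each network queried in~\cite{shen} has a linear number. The extra nodes serve only to keep the probabilities in $\{1/2,1\}$. If arbitrary rational probabilities are allowed, give each vertex a single relay whose arc to $s$ has probability $1-1/B$. Then replace the relays owned by each edge $e$ with one arc $(e,s)$ of probability $1-B^{-(n+1)}$. Equation~\eqref{eq:marginal} is unchanged, and the network has $n+m+2$ nodes.

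\section{Conclusion}

We showed that the hardness of Shapley-based influence attribution follows from one identity, Equation~\eqref{eq:answer}, for one network of depth two. Perfect matchings all have the same size and the same coverage, so they contribute equally to a single digit, and no system of equations has to be solved. That digit has exponentially small place value. The argument therefore concerns exact computation, and it is consistent with the approximation algorithms of~\cite{shen}.

\end{document}
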